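\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bfseries Sharp Regularization Powers for the Full Convergence of Regularized Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Cristofari proved that methods based on quadratic models, regularized by a power $r\ge3$ of the step length, generate a convergent sequence on pseudoconvex functions with a minimizer, provided that the model matrices are suitably chosen.
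We determine how far $r$ can be lowered.
Under the same condition on the matrices, the sequence converges for every $r>5/2$, even if the objective is only quasiconvex and the models are minimized less accurately.
For $r=5/2$ it converges unless it escapes to infinity, which is impossible when the gradient is uniformly continuous.
Pseudoconvex examples in $\R^3$ show that escape can occur for $r=5/2$, and that a bounded sequence can fail to converge for every $r\in(2,5/2)$.
When the gradient is H\"older continuous with exponent $\nu$, the threshold drops to $(5-\nu)/2$, and no smaller threshold is valid in all dimensions.

\medskip
\noindent\textbf{Keywords.} Regularized methods. Full convergence. Quasiconvexity. Self-contracted sequences.

\section{Introduction}
We are concerned with the problem
\[
\min_{x\in\R^n}f(x),
\]
where $f\colon\R^n\to\R$ is continuously differentiable. At a point $x_k$, a \emph{regularized method} (see, e.g., \cite{cgt}) builds the model
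\begin{equation}\label{model}
m_k(s):=f(x_k)+\nabla f(x_k)^\top s+\frac12s^\top Q_ks+\frac{\sigma_k}r\norm s^r,
\end{equation}
where $Q_k$ is symmetric, $\sigma_k\ge0$ and $\norm\cdot$ is the Euclidean norm. It then moves along an approximate minimizer $s_k$ of $m_k$ if this decreases $f$ enough.

Cristofari \cite[Theorem~2]{cri} showed that the whole sequence $\{x_k\}$ converges when $f$ is pseudoconvex and has a minimizer, $r\ge3$, $\norm{\nabla m_k(s_k)}=O(\norm{s_k}^2)$, $\{\sigma_k\}$ is bounded, and $\{Q_k\}$ satisfies Condition~\ref{cond} below. The two exponents have a common origin. If $\norm{\nabla m_k(s_k)}=O(\norm{s_k}^q)$, then $s_k$ is a scaled gradient step with an error of order $\norm{s_k}^{\bar p}$, where
\[
\bar p:=\min\{r-1,q\}.
\]
The decrease of $f$ makes the accepted steps square summable, so the errors are summable when $\bar p\ge2$.

We prove that the critical value of $\bar p$ is $3/2$. Let $f$ be quasiconvex with a minimizer.
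\begin{itemize}
\item If $\bar p>3/2$, then $\{x_k\}$ converges.
\item If $\bar p=3/2$, then $\{x_k\}$ converges or $\norm{x_k}\to\infty$. The second alternative does occur, but not when $\nabla f$ is uniformly continuous.
\item If $1<\bar p<3/2$, then $\{x_k\}$ may fail to converge, even for a pseudoconvex function on $\R^3$ with bounded level sets.
\item If $\nabla f$ is $\nu$-H\"older, then $\bar p>(3-\nu)/2$ suffices. For $1<\bar p<(3-\nu)/2$, convergence can fail in a sufficiently large dimension.
\end{itemize}
In particular, among the powers $r>2$, \emph{the statement of \cite[Theorem~2]{cri} holds if and only if $r>5/2$}. The main estimate is $\sum_k\norm{x_{k+1}-x_k}^{3/2}<\infty$, and its exponent is optimal as well.

Full convergence of the steepest descent method was established for convex functions in \cite{bgis} and for quasiconvex functions in \cite{km}. These works rest on quasi-Fej\'er monotonicity, whose variable metric version \cite{cv} is the tool of \cite{cri}. General descent methods are known to converge under a Kurdyka--\L ojasiewicz inequality \cite{abs}, which we do not assume. We start from the quasi-Fej\'er inequality of \cite{cri} and combine it with two known ideas. One is Nesterov's device of bounding $\nabla f(x)^\top(x-y)$ from below through a ball contained in a level set \cite[Section~3.2]{nes}; see also \cite{kiw}. The other is the length bound for self-contracted curves \cite{mp,ddd,st}, applied to first-order methods in \cite{bd,gbr}. Our sequences may have infinite length, so the bound will be applied only to a suitably extracted subsequence. In the examples, the objective is designed through its level sets, an approach used for other algorithms in \cite{bp}.

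Section~\ref{sec:sc} recalls self-contractedness and adds errors to it. Section~\ref{sec:alg} presents the algorithm. The convergence theorem is proved in Section~\ref{sec:conv} and its sharpness in Section~\ref{sec:ex}. Section~\ref{sec:end} contains final comments.

\section{Self-Contractedness and an Extension}\label{sec:sc}
Self-contractedness is a form of Fej\'er monotonicity in which the reference points are the later terms of the sequence.

\begin{definition}[self-contractedness]
Points $y_0,\dots,y_T\in\R^n$ form a \emph{self-contracted sequence} for a norm $|\cdot|$ if $|y_{i+1}-y_j|\le|y_i-y_j|$ whenever $0\le i<j\le T$.
\end{definition}

We use the following result of Stepanov and Teplitskaya.

\begin{theorem}[{\cite[Theorem~3.1]{st}}]\label{th:st}
For every norm on $\R^n$ there is a constant $C$ such that all sequences which are self-contracted for that norm satisfy $\sum_{i<T}\norm{y_{i+1}-y_i}\le C\norm{y_0-y_T}$.
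\end{theorem}

Since the norm is arbitrary, errors can be handled with one more coordinate.

\begin{lemma}\label{lem:sc}
For every norm $|\cdot|$ on $\R^n$ there is a constant $C$ with the following property. If $\epsilon_i\ge0$ and $|y_{i+1}-y_j|\le|y_i-y_j|+\epsilon_i$ whenever $0\le i<j\le T$, then
\[
\sum_{i<T}\norm{y_{i+1}-y_i}\le C\Bigl(\norm{y_0-y_T}+\sum_{i<T}\epsilon_i\Bigr).
\]
\end{lemma}

\begin{proof}
The points $(y_i,\sum_{l<i}\epsilon_l)\in\R^{n+1}$ form a self-contracted sequence for the norm $(y,t)\mapsto|y|+|t|$. Apply Theorem~\ref{th:st} to them.
\end{proof}

\section{Regularized Methods}\label{sec:alg}
We study the scheme of \cite[Algorithm~1]{cri} with two free exponents, $r>2$ and $q>1$. The step must satisfy
\begin{equation}\label{inexact}
\norm{\nabla m_k(s_k)}\le\tau\min\{\norm{s_k},\norm{s_k}^q\},
\end{equation}
and the update must satisfy
\begin{equation}\label{accept}
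x_{k+1}\ne x_k\quad\Longrightarrow\quad f(x_k)-f(x_{k+1})\ge\eta\bigl(m_k(0)-m_k(s_k)\bigr)>0.
\end{equation}
Iteration $k$ is \emph{successful} if $x_{k+1}=x_k+s_k$. The setting of \cite{cri} corresponds to $r\ge3$ and $q=2$.

\begin{algorithm}[ht]
\caption{Regularized method with exponents $r$ and $q$}\label{alg}
\begin{algorithmic}[1]
\State fix $r>2$, $q>1$, $\tau\ge0$, $\eta>0$, $\sigma_{\max}\ge0$ and $x_0\in\R^n$
\For{$k=0,1,\dots$}
\State select $\sigma_k\in[0,\sigma_{\max}]$ and a symmetric matrix $Q_k$
\State find a step $s_k$ for which \eqref{inexact} holds
\State select $x_{k+1}\in\{x_k,x_k+s_k\}$ for which \eqref{accept} holds
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis of Full Convergence}\label{sec:conv}
The requirement on the matrices is the one introduced in \cite{cri}.

\begin{condition}\label{cond}
There are $a>2\tau$ and a summable sequence $\{\psi_k\}\subseteq[0,\infty)$ such that $Q_k\succeq aI$ and $Q_{k+1}\preceq(1+\psi_k)Q_k$ for all $k$.
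\end{condition}

The requirement on the objective is weaker than in \cite{cri}.

\begin{assumption}\label{ass}
The function $f$ is quasiconvex, and the set $\F:=\{y: f(y)\le f(x_k)\ \forall k\}$ is non-empty.
\end{assumption}

Pseudoconvex functions are quasiconvex. Moreover, $\F$ contains every minimizer of $f$ and, because $\{f(x_k)\}$ is non-increasing, every limit point of $\{x_k\}$.

\subsection{Preliminary Results}
Throughout this subsection, $\{x_k\}$ is generated by Algorithm~\ref{alg} under Condition~\ref{cond} and Assumption~\ref{ass}, and $p$ is a fixed number with $1<p\le\min\{\bar p,2\}$. The letters $c$ and $C$ denote positive constants which may change from line to line and do not depend on iteration indices. We write $\norm v_P:=(v^\top Pv)^{1/2}$, and $B(y,\rho)$ is the closed Euclidean ball.

We begin as in \cite[Lemma~3]{cri}. By \eqref{inexact}, $\nabla m_k(s_k)^\top s_k\le\tau\norm{s_k}^2$, and hence
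\[
m_k(0)-m_k(s_k)=-\nabla m_k(s_k)^\top s_k+\frac12s_k^\top Q_ks_k+\frac{r-1}r\sigma_k\norm{s_k}^r\ge\Bigl(\frac a2-\tau\Bigr)\norm{s_k}^2.
\]
Since $\F\ne\emptyset$, it follows from \eqref{accept} that $\sum_k\norm{x_{k+1}-x_k}^2<\infty$. Next, let
\[
\zeta_k:=\prod_{i\ge k}(1+\psi_i),\qquad P_k:=\zeta_kQ_k.
\]
Then $1\le\zeta_k\le C$ and $aI\preceq P_{k+1}\preceq P_k$. In particular, $\{P_k\}$ converges to a matrix $P\succeq aI$.

If $\{x_k\}$ is eventually constant, its convergence is trivial. Otherwise we delete the iterations with $x_{k+1}=x_k$, as well as finitely many initial ones, and relabel all the sequences. Setting $\delta_k:=\norm{s_k}=\norm{x_{k+1}-x_k}>0$ and $g_k:=\nabla f(x_k)$, we may thus assume that $\sum_k\delta_k^2\le1$ and
\begin{equation}\label{basic}
f(x_k)-f(x_{k+1})\ge c\delta_k^2,\qquad
\norm{P_ks_k+\zeta_kg_k}\le C\delta_k^p,\qquad
c\delta_k\le\norm{g_k}\le C\delta_k.
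\end{equation}
The second bound comes from $Q_ks_k+g_k=\nabla m_k(s_k)-\sigma_k\delta_k^{r-2}s_k$. It implies the third one for small $\delta_k$, because $p>1$.

The next lemma retains a negative term in the quasi-Fej\'er inequality.

\begin{lemma}\label{lem:fejer}
Let $y\in\R^n$, $\rho\ge0$ and $D_k:=\norm{x_k-y}_{P_k}$. If $f\le f(x_k)$ on $B(y,\rho)$, then
\begin{equation}\label{one}
D_{k+1}^2\le D_k^2+C\delta_k^2+C\delta_k^pD_k-c\rho\delta_k.
\end{equation}
If $i<j$ and $f\le f(x_j)$ on $B(y,\rho)$, then, with sums over $i\le k<j$,
\begin{equation}\label{many}
\Bigl(D_j^2+c\rho\sum\delta_k\Bigr)^{1/2}\le D_i+C\Bigl(\sum\delta_k^2\Bigr)^{1/2}+C\sum\delta_k^p.
\end{equation}
The constants do not depend on $y$ or $\rho$.
\end{lemma}

\begin{proof}
By quasiconvexity, $f(w)\le f(x_k)$ implies $g_k^\top(w-x_k)\le0$. The choice $w=y+\rho g_k/\norm{g_k}$ gives $g_k^\top(x_k-y)\ge\rho\norm{g_k}\ge c\rho\delta_k$. Now \eqref{one} follows from \eqref{basic} and
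\[
D_{k+1}^2\le\norm{x_{k+1}-y}_{P_k}^2
=D_k^2+\norm{s_k}_{P_k}^2+2(x_k-y)^\top(P_ks_k+\zeta_kg_k)-2\zeta_kg_k^\top(x_k-y).
\]
For \eqref{many}, let $S\ge0$ be such that $S^2=\max_{i\le l\le j}\bigl(D_l^2+c\rho\sum_{i\le k<l}\delta_k\bigr)$. Summing \eqref{one} yields $S^2\le D_i^2+C\sum\delta_k^2+CS\sum\delta_k^p$. Therefore $S\le(D_i^2+C\sum\delta_k^2)^{1/2}+C\sum\delta_k^p$.
\end{proof}

Above the critical exponent, the negative term forces boundedness.

\begin{lemma}\label{lem:bounded}
If $p>3/2$, then $\{x_k\}$ is bounded.
\end{lemma}

\begin{proof}
Fix $y\in\F$ and let $E_k:=f(x_k)-f(y)>0$. Let $L\ge E_0$ be a Lipschitz constant of $f$ on $B(y,1)$. Using \eqref{one} with $\rho=E_k/L$, we obtain
\[
D_{k+1}^2\le D_k^2+C\delta_k^2+\bigl(C\delta_k^pD_k-c\delta_kE_k\bigr).
\]
Put $\beta:=(2-p)/(p-1)\in[0,1)$. If the term in parentheses is positive, then $\delta_k^{1-p}\le CD_k/E_k$, so that
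\[
\delta_k^pD_k=\delta_k^2(\delta_k^{1-p})^\beta D_k\le C\delta_k^2E_k^{-\beta}(1+D_k^2).
\]
Thus, for every $k$,
\[
1+D_{k+1}^2\le\bigl(1+C\delta_k^2+C\delta_k^2E_k^{-\beta}\bigr)(1+D_k^2).
\]
The assertion follows, since $c\sum_k\delta_k^2E_k^{-\beta}\le\sum_k(E_k-E_{k+1})E_k^{-\beta}\le\int_0^{E_0}t^{-\beta}\,dt<\infty$.
\end{proof}

\subsection{Main Result}
We keep the setting of the previous subsection. For $\mu\in[0,1)$ and $X\subseteq\R^n$, consider the property
\begin{equation}\label{little}
\sup\bigl\{\norm{\nabla f(x+v)-\nabla f(x)}: x\in X,\ \norm v\le\rho\bigr\}=o(\rho^\mu)\quad\text{as }\rho\downarrow0.
\end{equation}
For $\mu=0$ it holds on every bounded set, simply because $\nabla f$ is continuous. The following estimate is the core of the analysis.

\begin{proposition}\label{prop:key}
Suppose that \eqref{little} holds and that $p:=(3-\mu)/2\le\bar p$. For every $\epsilon>0$ there is an index $K_0$ such that, whenever $K_0\le K<N$ and $x_K,\dots,x_N\in X$,
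\[
\sum_{k=K}^{N-1}\delta_k^p\le\epsilon(1+R),\qquad\text{where } R:=\operatorname{diam}\{x_K,\dots,x_N\}.
\]
\end{proposition}

\begin{proof}
We split the iterations into blocks, and bound the length of the polygonal line through the endpoints of the blocks from above and from below. Here $o(1)$ denotes a quantity that tends to zero as $K_0\to\infty$, uniformly in $K$, $N$ and the block.

\emph{Step 1: the blocks.} Let $\gamma:=2\mu/(1+\mu)\in[0,1)$. We proceed backwards in time, starting from $k_0:=N$ and $\alpha_0:=\delta_N$. Given $k_{t-1}>K$ and $\alpha_{t-1}$, let $k_t$ be the largest index in $[K,k_{t-1})$ such that $\sum_{k_t\le k<k_{t-1}}\delta_k\ge\alpha_{t-1}^\gamma$. If there is none, let $k_t:=K$. Define
\[
\ell_t:=\sum_{k_t\le k<k_{t-1}}\delta_k,\qquad
\alpha_t:=\Bigl(\sum_{k_t\le k<k_{t-1}}\delta_k^2\Bigr)^{1/2}.
\]
The construction stops at some $k_T=K$. Write
\[
z_t:=x_{k_t},\qquad P^{(t)}:=P_{k_t},\qquad d_t:=\norm{z_t-z_{t-1}},\qquad A:=\sum_{t=0}^T\alpha_t,
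\]
so that block $t$ leads from $z_t$ to $z_{t-1}$. We have $0<\alpha_t\le1$ and $\alpha_t=o(1)$. By the choice of $k_t$, and since $\delta_{k_t}\le\alpha_t$,
\begin{equation}\label{ell}
\ell_t\le\alpha_{t-1}^\gamma+\alpha_t\quad(1\le t\le T),\qquad
\ell_t\ge\alpha_{t-1}^\gamma\quad(1\le t\le T-1).
\end{equation}
In particular $\ell_t\le2\max\{\alpha_{t-1},\alpha_t\}^\gamma$. As $\gamma(2-p)+2(p-1)=1$, H\"older's inequality gives
\begin{equation}\label{holder}
\sum_{k_t\le k<k_{t-1}}\delta_k^p\le\ell_t^{2-p}\alpha_t^{2(p-1)}\le2(\alpha_{t-1}+\alpha_t).
\end{equation}
Hence, by \eqref{many}, if $f\le f(z_{t-1})$ on $B(y,\rho)$, then
\begin{equation}\label{block}
\bigl(\norm{z_{t-1}-y}_{P^{(t-1)}}^2+c\rho\ell_t\bigr)^{1/2}\le\norm{z_t-y}_{P^{(t)}}+C(\alpha_{t-1}+\alpha_t).
\end{equation}

\emph{Step 2: the upper bound.} Since $P^{(t)}\succeq P^{(t-1)}\succeq aI$, every vector $v$ satisfies
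\[
\norm v_{P^{(t)}}\le\norm v_{P^{(t-1)}}+C\tr(P^{(t)}-P^{(t-1)})\norm v.
\]
Moreover, the function $v\mapsto\norm v_{P^{(t-1)}}-\norm v_P$ has Lipschitz constant $o(1)$. Indeed, its gradient is homogeneous of degree zero and tends to zero uniformly on the unit sphere. Using these two facts in \eqref{block}, with $\rho=0$ and $y=z_j$ for $j<t$, we get
\[
\norm{z_{t-1}-z_j}_P\le\norm{z_t-z_j}_P+C(\alpha_{t-1}+\alpha_t)+CR\tr(P^{(t)}-P^{(t-1)})+o(1)d_t.
\]
Apply Lemma~\ref{lem:sc} to $z_T,\dots,z_0$ with the norm $\norm\cdot_P$. The traces telescope, and for large $K_0$ the terms $o(1)d_t$ are absorbed by the left-hand side. Thus
\begin{equation}\label{upper}
\sum_{t=1}^Td_t\le C(R+A).
\end{equation}

\emph{Step 3: the lower bound.} Fix $\Lambda\ge1$. We claim that, if $K_0$ is large enough in terms of $\Lambda$, then
\begin{equation}\label{lower}
\Lambda\alpha_t\le C(d_t+d_{t+1}+\alpha_{t-1}+\alpha_t+\alpha_{t+1})\qquad(1\le t\le T-2),
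\end{equation}
with $C$ independent of $\Lambda$. We may suppose that $\alpha_{t-1}\le\Lambda\alpha_t$, as otherwise there is nothing to prove. Take $y:=z_{t-1}$ and $\rho:=\Lambda^2\alpha_t^{2-\gamma}$. By \eqref{basic}, $\norm{\nabla f(y)}\le C\alpha_{t-1}\le C\Lambda\alpha_t$. Using \eqref{little}, together with $\gamma<1$ and $(2-\gamma)(1+\mu)=2$, we find
\[
\max_{B(y,\rho)}f-f(y)\le C\Lambda\alpha_t\rho+o(1)\rho^{1+\mu}=o(1)\alpha_t^2.
\]
On the other hand, $f(z_t)-f(y)\ge c\alpha_t^2$ by \eqref{basic}. So $f\le f(z_t)$ on $B(y,\rho)$ for large $K_0$, and \eqref{block} applies to block $t+1$. Since $\rho\ell_{t+1}\ge\Lambda^2\alpha_t^2$ by \eqref{ell}, and $\norm{z_{t+1}-y}\le d_t+d_{t+1}$, this proves \eqref{lower}.

Finally, sum \eqref{lower} over $t$ and use \eqref{upper}. The omitted terms $\alpha_0$, $\alpha_{T-1}$ and $\alpha_T$ are $o(1)$, so
\[
A\le\frac C\Lambda(R+A)+o(1).
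\]
Choosing first $\Lambda$ and then $K_0$ large, we obtain $4A\le\epsilon(1+R)$. By \eqref{holder}, the sum in the statement is at most $4A$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{th:main}
Let $\{x_k\}$ be generated by Algorithm~\ref{alg} under Condition~\ref{cond} and Assumption~\ref{ass}, and let $\bar p=\min\{r-1,q\}$. Then $\{x_k\}$ converges to a point $x^*$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\bar p>3/2$;
\item $\bar p=3/2$, and either $\nabla f$ is uniformly continuous or $\{x_k\}$ has a limit point;
\item $\bar p>(3-\nu)/2$ for some $\nu\in(0,1]$, and either $\nabla f$ is $\nu$-H\"older on $\R^n$, or it is $\nu$-H\"older on bounded sets and $\{x_k\}$ has a limit point.
\end{enumerate}
Moreover, $\sum_k\norm{x_{k+1}-x_k}^p<\infty$ for $p=3/2$ in cases (i) and (ii), and for every $p>(3-\nu)/2$ in case (iii). If infinitely many iterations are successful, then $\nabla f(x^*)=0$, so that $x^*$ is a minimizer when $f$ is pseudoconvex.
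\end{theorem}

\begin{proof}
If $\{x_k\}$ is eventually constant, all the assertions are immediate, since $s_k=0$ implies $\nabla f(x_k)=0$ by \eqref{inexact}. We may therefore assume \eqref{basic}.

Let $\mu:=0$ in cases (i) and (ii). In case (iii), take $\mu\in[0,\nu)$ arbitrarily close to $\nu$. Then $p:=(3-\mu)/2\le\bar p$, and \eqref{little} holds on bounded sets.

We first show that a limit point always exists. In case (i), this follows from Lemma~\ref{lem:bounded}, used with the exponent $\min\{\bar p,2\}$. In the other cases, either it is assumed or \eqref{little} holds with $X=\R^n$. In the latter situation, fix $y\in\F$. By \eqref{many} with $\rho=0$, there is a constant $C_1$ such that
\[
\operatorname{diam}\{x_K,\dots,x_N\}\le C_1\Bigl(\norm{x_K-y}+1+\sum_{k=K}^{N-1}\delta_k^p\Bigr)\qquad\forall K<N.
\]
Proposition~\ref{prop:key}, with $\epsilon=1/(2C_1)$ and $K=K_0$, then bounds this diameter independently of $N$.

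Now let $x^*\in\F$ be a limit point and put $X:=B(x^*,1)$. Given a small $\epsilon>0$, take $K_0$ from Proposition~\ref{prop:key}, and choose $K\ge K_0$ with $\norm{x_K-x^*}\le\epsilon$ and $\sum_{k\ge K}\delta_k^2\le\epsilon^2$. If $x_K,\dots,x_N\in X$, then $\sum_{k=K}^{N-1}\delta_k^p\le3\epsilon$, and \eqref{many} gives
\[
\norm{x_{N+1}-x^*}\le\norm{x_N-x^*}+\delta_N\le C\epsilon,
\]
with $C$ independent of $\epsilon$. If $\epsilon$ is small enough, then $x_{N+1}\in X$. By induction, the sequence stays in $X$ from iteration $K$ on, and $\sum_k\delta_k^p<\infty$. Using \eqref{many} once more,
\[
\sup_{j>i}\norm{x_j-x^*}\le C\norm{x_i-x^*}+C\Bigl(\sum_{k\ge i}\delta_k^2\Bigr)^{1/2}+C\sum_{k\ge i}\delta_k^p.
\]
The right-hand side tends to zero along a subsequence, so $x_k\to x^*$. Finally, $\nabla f(x^*)=0$ by the last bound in \eqref{basic}.
\end{proof}

\section{Examples of Non-Convergent Sequences}\label{sec:ex}
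We now show that the exponents in Theorem~\ref{th:main} cannot be lowered. Fix any $\eta>0$ and $\kappa\in(0,1/6]$, and write $[t]_+:=\max\{t,0\}$.

\begin{definition}
Let $p>1$. A sequence $\{x_k\}$, with steps $s_k:=x_{k+1}-x_k$, is \emph{$p$-admissible} for $f$ if there are a symmetric matrix $Q\succ I/3$ and scalars $\lambda_k$ such that, for all $k$,
\begin{gather*}
0<\norm{s_k}\le1,\qquad 0\le\lambda_k\le\kappa\norm{s_k}^{p-1},\\
(Q+\lambda_kI)s_k=-\nabla f(x_k),\qquad f(x_k)-f(x_{k+1})\ge-\eta\nabla f(x_k)^\top s_k.
\end{gather*}
\end{definition}

Such a sequence is a run of Algorithm~\ref{alg}, with $Q_k=Q$ and only successful iterations, in two ways:
\begin{itemize}
\item with $r=p+1$, any $q$, $\tau=0$ and $\sigma_k=\lambda_k/\norm{s_k}^{p-1}\le\kappa$, in which case $s_k$ is the exact minimizer of $m_k$;
\item with $q=p$, any $r$, $\tau=\kappa$ and $\sigma_k=0$.
\end{itemize}
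In both cases Condition~\ref{cond} holds, and \eqref{accept} follows from $0<m_k(0)-m_k(s_k)\le-\nabla f(x_k)^\top s_k$. Each example therefore applies separately to $r$ and to $q$.

\subsection{Continuous Gradient}
In the first construction, the iterates zigzag down a narrow valley, while the regularization makes them drift in a direction along which $f$ is flat.

\begin{proposition}\label{prop:ex}
Let $1<p\le3/2$. There are a pseudoconvex function $f\in C^1(\R^3)$ with a minimizer and a $p$-admissible sequence $\{x_k\}$ such that:
\begin{enumerate}[label=(\roman*)]
\item if $p<3/2$, then $f$ has bounded level sets and $\{x_k\}$ does not converge;
\item if $p=3/2$, then $\norm{x_k}\to\infty$.
\end{enumerate}
In addition, $\lambda_k/\norm{s_k}^{p-1}\ge\kappa/4$ for all $k$.
\end{proposition}

\begin{proof}
Write $x=(u,v,z)$. For $t>0$, set
\[
\theta(t):=e^{-1/t^5},\qquad
\xi(t):=\begin{cases}t\,\theta(t)&\text{in case (i)},\\ t^{-2}\theta(t)&\text{in case (ii)},\end{cases}\qquad
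A(t):=\xi(t)\theta(t),\qquad V(t):=t-\xi(t).
\]
Choose $t_0>0$ so small that, on $(0,t_0]$,
\[
0<\xi'\le1/2,\qquad A\le1/4,\qquad 10\,\theta A\le t,\qquad A^{p-1}\ge\theta/t.
\]
In case (ii), the last relation is an identity. We use the matrix
\[
Q:=\begin{pmatrix}2&0&1\\0&1&0\\1&0&1\end{pmatrix},
\]
whose eigenvalues lie in $(1/3,3)$.

\emph{Step 1: the sequence.} Write $\theta_k,\xi_k,A_k$ for the values of $\theta,\xi,A$ at $t_k$. Given $t_k$, pick
\[
\lambda_k\in\{\tfrac12\kappa A_k^{p-1},\ \kappa A_k^{p-1}\}
\]
by a rule specified below, and let $\beta_k:=1+\lambda_k/(1+\lambda_k)^2\in[1,5/4]$. By the intermediate value theorem, there is $t_{k+1}\in(0,t_k)$ such that
\[
V(t_k)-V(t_{k+1})=\beta_k\theta_kd_k,\qquad\text{where } d_k:=A_k+A_{k+1}.
\]
Since $1/2\le V'\le1$,
\begin{equation}\label{dt}
\theta_kA_k\le t_k-t_{k+1}\le5\theta_kA_k.
\end{equation}
Consequently $t_k\to0$, $t_{k+1}/t_k\to1$ and $t_{k+1}^{-5}-t_k^{-5}\to0$. Hence $\xi_{k+1}/\xi_k\to1$ and $A_{k+1}/A_k\to1$. Also,
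\begin{equation}\label{diverge}
\sum_kA_k^p\ge\sum_k\frac{\theta_kA_k}{t_k}\ge\frac15\sum_k\frac{t_k-t_{k+1}}{t_k}=\infty.
\end{equation}
Define $x_k=(u_k,v_k,z_k)$ by
\[
u_k:=(-1)^kA_k,\qquad v_k:=V(t_k),\qquad z_0:=0,\qquad z_{k+1}:=z_k+\frac{(-1)^kd_k}{1+\lambda_k}.
\]
Then $A_k\le\norm{s_k}\le4A_k\le1$, which gives both bounds on $\lambda_k/\norm{s_k}^{p-1}$. Direct multiplication shows that
\begin{equation}\label{direction}
-(Q+\lambda_kI)s_k=(1+\lambda_k)\beta_kd_k\,\bigl((-1)^k,\theta_k,0\bigr).
\end{equation}
At iteration $k$, the sum $u+z$ changes by $(-1)^{k+1}d_k\lambda_k/(1+\lambda_k)$. For even $k$, use the larger value of $\lambda$ at one of the iterations $k,k+1$ and the smaller value at the other. The total change over the pair is $\pm(\kappa+o(1))A_k^p$, with the sign at our disposal. These amounts tend to zero, and their sum over even $k$ diverges by \eqref{diverge} and the monotonicity of $\{A_k\}$.

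In case (i), choose the plus sign until $u+z>1$, then the minus sign until $u+z<-1$, and so on. Then $\{z_k\}$ is bounded and does not converge. In case (ii), always choose the plus sign, so that $z_k\to\infty$.

\emph{Step 2: the level sets.} We need a convex $C^1$ function $e(v,z)\ge0$ with $e(v_k,z_k)\le\xi_k$ for all $k$. In case (i), with $Z:=\sup_k|z_k|$, take
\[
e(v,z):=\int_0^{[v]_+}\theta(t)\,dt+[-v]_+^2+[|z|-Z]_+^2.
\]
The bound holds because $0<v_k<t_k$. In case (ii), take $e(v,z):=\sum_{j\ge1}c_j[j-z]_+^2$, where $0<c_j\le2^{-j}$ and $c_j[j-z_k]_+^2\le2^{-j}\xi_k$ for all $k$. Such $c_j$ exist because only finitely many $z_k$ lie below $j$. In this case $e$ is positive everywhere.

For $w\in\R$ and $e\ge0$, consider the Huber-type function
\[
\mathcal N(w,e):=\max_{|b|\le1}\Bigl\{bw+\frac e2(1-b^2)\Bigr\}.
\]
It is convex, non-decreasing in $|w|$ and in $e$, and at least $\max\{|w|,e/2\}$. It equals $|w|$ when $|w|\ge e$. Away from $(0,0)$ it is $C^1$, with gradient $(b,(1-b^2)/2)$, where $b=w/\max\{|w|,e\}$. Define
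\[
\Phi(x,t):=\mathcal N\bigl(u/\theta(t),e(v,z)\bigr)+v-t,\qquad h(x):=\inf\{t>0:\Phi(x,t)\le0\}.
\]
The function $\Phi$ is continuous, convex in $x$, and strictly decreasing to $-\infty$ in $t$. Thus, for $t>0$,
\[
\{h\le t\}=\{\Phi(\cdot,t)\le0\},\qquad\{h<t\}=\{\Phi(\cdot,t)<0\},
\]
and $h$ is continuous. It vanishes wherever $u=0$ and $e/2+v\le0$, and such points exist in both cases. On $\{h\le t\}$ we have $\max\{|u|/\theta(t),e/2\}+v\le t$, so this set is bounded in case (i).

Suppose that $t=h(x)>0$. Then $(u,e)\ne(0,0)$, because $e=0$ forces $v=0$. By the implicit function theorem, $h$ is $C^1$ near $x$ and
\begin{equation}\label{gradh}
\nabla h(x)=\frac{\nabla_x\Phi(x,t)}{1+5t^{-6}bu/\theta(t)},\qquad
\nabla_x\Phi=\Bigl(\frac b{\theta(t)},\ 1+\frac{1-b^2}2\,\partial_ve,\ \frac{1-b^2}2\,\partial_ze\Bigr),
\end{equation}
where $bu/\theta(t)\ge eb^2$. If $h(x')<t$, then $\Phi(x',t)<0=\Phi(x,t)$, and convexity gives
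\begin{equation}\label{pseudo}
\nabla h(x)^\top(x'-x)<0.
\end{equation}
Now let $x$ range over a bounded set, with $0<t=h(x)\le t_0$. In case (i), \eqref{gradh} gives $\norm{\nabla h}\le C/\theta(t)$. In case (ii), $e$ is bounded away from zero and the denominator is at least $\max\{1,2\sqrt{5e}\,t^{-3}|b|\}$, so $\norm{\nabla h}\le Ct^3/\theta(t)$. In both cases,
\begin{equation}\label{small}
\xi(h(x))\norm{\nabla h(x)}\le Ch(x).
\end{equation}

\emph{Step 3: the function values.} Since $|u_k|/\theta_k=\xi_k\ge e(v_k,z_k)$, we have
\[
h(x_k)=t_k,\qquad\nabla h(x_k)=\frac{((-1)^k,\theta_k,0)}{\theta_k(1+5t_k^{-6}\xi_k)}.
\]
Let $\varphi\colon(0,\infty)\to(0,\infty)$ be constant on $[t_0,\infty)$ and interpolate linearly between the values
\[
\varphi(t_k):=(1+\lambda_k)\beta_kd_k\theta_k(1+5t_k^{-6}\xi_k),\qquad
\varphi\Bigl(\frac{t_k+t_{k+1}}2\Bigr):=128\,\eta\,\xi_k.
\]
These values are $O(\xi_k)$ and $\xi_{k+1}/\xi_k\to1$, so $\varphi\le C\xi$ on $(0,t_0]$. Define
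\[
f(x):=\int_0^{h(x)}\varphi(t)\,dt.
\]
This function is continuous, attains its minimum $0$ on $\{h=0\}$, and is $C^1$ elsewhere. By \eqref{small}, its gradient tends to zero at every point of $\{h=0\}$. The mean value theorem then shows that $f\in C^1(\R^3)$. It is pseudoconvex by \eqref{pseudo}, and it has the same level sets as $h$.

By \eqref{direction}, $\nabla f(x_k)=-(Q+\lambda_kI)s_k$. Finally, by \eqref{dt},
\[
f(x_k)-f(x_{k+1})\ge64\eta\,\xi_k(t_k-t_{k+1})\ge64\eta A_k^2\ge4\eta\norm{s_k}^2\ge-\eta\nabla f(x_k)^\top s_k.\qedhere
\]
\end{proof}

\begin{remark}
The construction of case (i) also works with $\lambda_k=0$ for all $k$. It then gives a run satisfying all the hypotheses of \cite[Theorem~2]{cri} for which, as in \eqref{diverge}, $\sum_k\norm{s_k}^p=\infty$ for every $p<3/2$. Hence the summability exponent $3/2$ in Theorem~\ref{th:main} is optimal.
\end{remark}

\subsection{H\"older Continuous Gradient}
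Fix $\nu\in(0,1)$ and $1<p<(3-\nu)/2$, and choose an integer $m$ so large that
\begin{equation}\label{m}
\frac{(p-1)(m+13)}{1-\nu}<\frac m2.
\end{equation}
The iterates will again zigzag down a narrow cone. This time they visit many well separated points of its cross-section, which leaves room to make the gradient small at each of them. A \emph{vertical cone} is a set $\{(u,v)\in\R^{2m}\times\R:\norm{u-u'}\le\vartheta(v'-v)\}$, with apex $(u',v')$ and aperture $\vartheta>0$. We first build a finite piece of the sequence.

\begin{lemma}\label{lem:stage}
Let $\epsilon>0$, and let $w_0$ be an interior point of a vertical cone $\mathcal K$. There are points $w_1,\dots,w_{J+1}\in B(w_0,\epsilon)$, with $\Delta_j:=w_{j+1}-w_j\ne0$ and $\sum_{j=0}^J\norm{\Delta_j}^p\ge1$, and a vertical cone $\mathcal K'$ with $w_{J+1}$ in its interior, such that the following holds. For all $b_0,\dots,b_J\in[1,3]$ there is a quasiconvex $C^2$ function $F\ge0$ on $\R^{2m+1}$ for which:
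\begin{enumerate}[label=(\roman*)]
\item $F=0$ on $\mathcal K'$, and $F=\max F$ outside $\mathcal K$;
\item $\max F$, $\sup\norm{\nabla F}$ and the $\nu$-H\"older constant of $\nabla F$ are at most $\epsilon$;
\item for $0\le j\le J$,
\[
0<F(w_j)<\max F,\qquad\nabla F(w_j)=-b_j\Delta_j,\qquad F(w_j)-F(w_{j+1})\ge3\eta\norm{\Delta_j}^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be a large integer and put $\varrho:=H^{-3}$. Constants depend only on $m$ and $\eta$.

\emph{Step 1: the cross-section.} By Bertrand's postulate, there are distinct odd primes $H_1,\dots,H_m\in[H,2^mH]$. Let $M$ be their product, so that $H^m\le M\le CH^m$. Identifying $\R^{2m}$ with $\mathbb C^m$, define
\[
U_j:=\bigl((-e^{\mathrm i\pi/H_l})^j\bigr)_{l=1}^m,\qquad n_j:=U_j-U_{j+1}.
\]
The number $-e^{\mathrm i\pi/H_l}$ is a primitive $H_l$-th root of unity. So $\{U_j\}$ has period $M$ and runs through the product of the vertex sets of $m$ regular polygons. With $\omega_l:=\pi/(2H_l)$, the $l$-th component of $n_j$ is that of $U_j$ multiplied by $2e^{\mathrm i\omega_l}\cos\omega_l$. If the $l$-th components of $U_i$ and $U_j$ differ, they contribute at least $2\cos\omega_l(\cos\omega_l-\cos3\omega_l)$ to $n_j^\top(U_j-U_i)$. Hence
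\begin{equation}\label{sep}
n_j^\top(U_j-U_i)\ge cH^{-2}\qquad\text{if } i\not\equiv j\pmod M.
\end{equation}
For large $H$ we also have $1\le\norm{n_j}^2\le4m$ and $\max_jn_j^\top U\ge\norm U$ for all $U$. Moreover, $\norm{U_j+U_{j+1}}\to0$ and $n_j^\top U_j\to2m$ as $H\to\infty$, uniformly in $j$.

Consider the convex Lipschitz function
\[
U\mapsto\max_j\Bigl\{n_j^\top(U-U_j)+\varrho\sqrt{1+\norm{U-U_j}^2}\Bigr\}.
\]
By \eqref{sep}, the $M$ balls $B(U_j,3\varrho)$ are disjoint, and the $j$-th term attains the maximum on the $j$-th ball. Convolve with a standard even mollifier of radius $\varrho$, and subtract the common value of the result at the points $U_j$. This gives a smooth convex function $\Psi$ such that, for large $H$,
\begin{gather*}
\Psi(U_j)=0,\qquad\nabla\Psi(U_j)=n_j,\qquad\nabla^2\Psi\succeq\tfrac12\varrho I\ \text{ on }B(U_j,2\varrho),\\
\norm{\nabla\Psi}\le C,\qquad\norm{\nabla^2\Psi}\le C/\varrho,\qquad\Psi(U)\ge\norm U-C,\qquad\Psi\bigl(\tfrac12(U_j+U_{j+1})\bigr)\le-\tfrac32.
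\end{gather*}

\emph{Step 2: the points.} Let $\delta:=H^{-(m+13)/(1-\nu)}$ and $J:=\lceil\delta^{-p}\rceil$. Introduce coordinates $(U,Y)$ and a convex function $h$ by
\[
w=w_0+\delta(U-U_0,\sqrt M\,Y),\qquad h(U,Y):=\Psi(U)+Y.
\]
For $j\le J$, let $w_j$ have coordinates $(U_j,-j/M)$. Let $w_{J+1}$ have coordinates
\[
(U',Y'):=\bigl(\tfrac12(U_J+U_{J+1}),\,-(J+\tfrac12)/M\bigr).
\]
Then $\Delta_j=-\delta(n_j,M^{-1/2})$ for $j<J$, and $\Delta_J=-\frac12\delta(n_J,M^{-1/2})$. Therefore $\sum_j\norm{\Delta_j}^p\ge J\delta^p\ge1$. Also, $\norm{w_j-w_0}\le C\delta+C\delta^{1-p}H^{-m/2}$, which tends to zero as $H\to\infty$ by \eqref{m}.

\emph{Step 3: reducing the gradient at the points.} For $\chi\in(0,1]$ and $(V,T)\in\R^{2m}\times\R$, let
\[
G_\chi(V,T):=T\bigl(1-(1-\chi)[1-S]_+^3\bigr),\qquad S:=T^2+\norm V^4.
\]
This function is $C^2$, with first and second derivatives bounded uniformly in $\chi$. It equals $T$ where $S\ge1$, and it satisfies $|G_\chi-T|\le1$, $\partial_TG_\chi>0$ and $\nabla G_\chi(0,0)=(0,\chi)$. Each of its level surfaces is thus the graph of a $C^2$ function $T(V)$. Where $S\le1$, differentiation gives, uniformly in $\chi$,
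\[
G_T\ge S,\quad\norm{G_V}\le CS^{5/4},\quad\norm{G_{VV}}\le CS,\quad\norm{G_{VT}}\le CS^{3/4},\quad|G_{TT}|\le CS^{1/2},
\]
with subscripts denoting derivatives of $G=G_\chi$. It follows that $\norm{\nabla T}\le CS^{1/4}$ and
\begin{equation}\label{curv}
\norm{\nabla^2T}\le\frac{\norm{G_{VV}}+2\norm{G_{VT}}\norm{\nabla T}+|G_{TT}|\norm{\nabla T}^2}{G_T}\le C.
\end{equation}
Where $S>1$, the function $T(V)$ is locally constant, so \eqref{curv} holds there too.

Put $L:=3\eta(4m+1)$, $\chi_j:=b_j/(LM)$ for $j<J$, and $\chi_J:=b_J/(2LM)$. These $\chi_j$ lie in $(0,1]$ for large $H$. The sets
\[
\{(U,Y):\norm{U-U_j}\le\varrho,\ |h+j/M|\le\varrho^4\},\qquad0\le j\le J,
\]
are disjoint, because $U_i=U_j$ with $i\ne j$ implies $|i-j|\ge M$. On the $j$-th set, define
\[
\tilde h:=-\frac jM+\varrho^4G_{\chi_j}\Bigl(\frac{U-U_j}\varrho,\frac{h+j/M}{\varrho^4}\Bigr),
\]
and let $\tilde h:=h$ elsewhere. Then $\tilde h$ is $C^2$ and, in the coordinates $(U,Y)$,
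\[
|\tilde h-h|\le\varrho^4,\qquad\norm{\nabla\tilde h}\le C,\qquad\norm{\nabla^2\tilde h}\le C\varrho^{-4}=CH^{12}.
\]
At $(U_j,-j/M)$, its value is $-j/M$ and its gradient is $\chi_j(n_j,1)$.

Each set $\{\tilde h\le t\}$ has the form $\{Y+\Psi(U)-\Theta(U)\le0\}$, where $\Theta$ is $C^2$ and equals $t$ outside the balls $B(U_j,\varrho)$. Inside these balls, $\norm{\nabla^2\Theta}\le C\varrho^2\le\varrho/2$ by \eqref{curv}. So $\Psi-\Theta$ is convex, and $\tilde h$ is quasiconvex.

\emph{Step 4: the function.} Take a $C^2$ function $\Gamma$ with $0\le\Gamma'\le1$ and $|\Gamma''|\le C$, which vanishes on $(-\infty,-J/M-1]$, has slope $1$ on $[-J/M-\frac12,\frac12]$, and is constant on $[1,\infty)$. The function
\[
F:=L\delta^2M\,\Gamma(\tilde h)
\]
is quasiconvex. We check the three properties for large $H$.

Let $C_0$ be a Lipschitz constant of $\Psi$, and let $\mathcal K'$ be the vertical cone given by $C_0\norm{U-U'}+Y-Y'\le1/4$. On it, $h\le-J/M-5/4$, and so $F=0$. If $F<\max F$, then $h\le2$, and hence $\norm U+Y\le C$. In the variable $w$, the last inequality describes a vertical cone with aperture $M^{-1/2}$ and apex within $C\delta\sqrt M$ of $w_0$. Both quantities tend to zero, so this cone is contained in $\mathcal K$ for large $H$. This proves (i).

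In the variable $w$, we have
\[
\max F\le L\delta^2(J+2M),\qquad\norm{\nabla F}\le C\delta M,\qquad\norm{\nabla^2F}\le CMH^{12}.
\]
The first two bounds tend to zero. The $\nu$-H\"older constant of $\nabla F$ is at most
\[
C(\delta M)^{1-\nu}(MH^{12})^\nu\le C\delta^{1-\nu}H^{m+12}=C/H.
\]
This proves (ii).

Finally, $0<F(w_j)<\max F$ by the choice of $\Gamma$, and $\nabla F(w_j)=LM\chi_j\delta(n_j,M^{-1/2})=-b_j\Delta_j$. Each step decreases $F$ by at least $L\delta^2\ge3\eta\norm{\Delta_j}^2$, which proves (iii). None of the requirements on $H$ depends on $b_0,\dots,b_J$.
\end{proof}

\begin{proposition}\label{prop:holder}
Let $\nu\in(0,1)$ and $1<p<(3-\nu)/2$. For some $n$, there are a quasiconvex function $f\colon\R^n\to\R$, with a minimizer and a globally $\nu$-H\"older gradient, and a $p$-admissible sequence such that $\norm{x_k}\to\infty$.
\end{proposition}

\begin{proof}
Start from an interior point of a vertical cone $\mathcal K_0$. For $i=1,2,\dots$, apply Lemma~\ref{lem:stage} with $\epsilon=4^{-i}$, the cone $\mathcal K_{i-1}$ and the last point constructed so far, and call the new cone $\mathcal K_i$. By items (i) and (iii) of the lemma, $\mathcal K_i\subseteq\mathcal K_{i-1}$ and the $i$-th piece lies in $\mathcal K_{i-1}$. Joining the pieces, we obtain a sequence $\{w_k\}$ which converges to a point of $\bigcap_i\mathcal K_i$. Its steps satisfy $0<\norm{\Delta_k}\le1/2$ and $\sum_k\norm{\Delta_k}^p=\infty$.

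There is therefore a signed coordinate vector $e$ with $\sum_k\norm{\Delta_k}^{p-1}[e^\top\Delta_k]_+=\infty$. Let $\lambda_k:=\kappa\norm{\Delta_k}^{p-1}$ if $e^\top\Delta_k>0$, and $\lambda_k:=0$ otherwise. Set
\[
b_k:=2+\lambda_k-\frac1{1+\lambda_k}\in[1,3].
\]
Let $F_i$ be the function that the lemma provides for the $i$-th piece and these coefficients. Then $F:=\sum_iF_i\ge0$ has a $\nu$-H\"older gradient and vanishes on $\bigcap_i\mathcal K_i$.

Put $S_i:=\sum_{l>i}\max F_l$. Where $F_i<\max F_i$, all $F_l$ with $l<i$ vanish. Where $F_i>0$, all $F_l$ with $l>i$ equal their maxima. Consequently,
\[
\{F\le t\}=\{F_i\le t-S_i\}\qquad\text{for } S_i\le t<S_{i-1}.
\]
Since $S_i\downarrow0$ and $F\le S_0$, it follows that $F$ is quasiconvex. Moreover, $F=F_i+S_i$ on the open set $\{0<F_i<\max F_i\}$, and $F\le S_i$ on $\mathcal K_i$. Hence, for all $k$,
\[
\nabla F(w_k)=-b_k\Delta_k,\qquad F(w_k)-F(w_{k+1})\ge3\eta\norm{\Delta_k}^2.
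\]
On $\R^{2m+1}\times\R^{2m+1}$, define $f(w,z):=F(w)$ and $x_k:=(w_k,z_k)$, where
\[
z_0:=0,\qquad z_{k+1}:=z_k-\frac{\Delta_k}{1+\lambda_k},\qquad\text{and let}\qquad Q:=\begin{pmatrix}2I&I\\I&I\end{pmatrix}\succ\frac13I.
\]
Then $(Q+\lambda_kI)s_k=(b_k\Delta_k,0)=-\nabla f(x_k)$. Also, $\norm{\Delta_k}\le\norm{s_k}\le1$ and $-\nabla f(x_k)^\top s_k\le3\norm{\Delta_k}^2$. So $\{x_k\}$ is $p$-admissible. At iteration $k$, the quantity $e^\top(w+z)$ increases by $\lambda_ke^\top\Delta_k/(1+\lambda_k)$, and therefore it tends to infinity.
\end{proof}

\section{Conclusions}\label{sec:end}
For continuously differentiable quasiconvex objectives, the critical regularization power for full convergence is $5/2$, and the critical accuracy exponent for the subproblem is $3/2$. The values used in \cite{cri} were $3$ and $2$. At the critical values, the only possible failure is escape to infinity. The improvement requires no further assumption on $f$ or on the matrices, so it applies in particular to the matrix updates proposed in \cite[Section~6]{cri}.

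With a $\nu$-H\"older gradient, the thresholds become $(5-\nu)/2$ and $(3-\nu)/2$, and they are optimal among thresholds that do not depend on the dimension. For $0<\nu<1$, we have not decided the boundary case $\bar p=(3-\nu)/2$, nor the best threshold in a prescribed dimension. We also note that the examples use a varying $\sigma_k$, as Algorithm~\ref{alg} allows, so they leave open what happens under particular update rules for this parameter.

\begin{thebibliography}{99}
\bibitem{abs} H.~Attouch, J.~Bolte and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. \emph{Math. Program.}, 137:91--129, 2013.

\bibitem{bd} A.~B\"ohm and A.~Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201, 2020.

\bibitem{bp} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.}, 195:553--603, 2022.

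\bibitem{bgis} R.~Burachik, L.~M. Gra\~na Drummond, A.~N. Iusem and B.~F. Svaiter. Full convergence of the steepest descent method with inexact line searches. \emph{Optimization}, 32:137--146, 1995.

\bibitem{cgt} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. \emph{Math. Program.}, 127:245--295, 2011.

\bibitem{cv} P.~L. Combettes and B.~C. V\~u. Variable metric quasi-Fej\'er monotonicity. \emph{Nonlinear Anal.}, 78:17--31, 2013.

\bibitem{cri} A.~Cristofari. Full convergence of regularized methods for unconstrained optimization. arXiv:2506.11971, 2025.

\bibitem{ddd} A.~Daniilidis, G.~David, E.~Durand-Cartagena and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25:1211--1239, 2015.

\bibitem{gbr} C.~Gupta, S.~Balakrishnan and A.~Ramdas. Path length bounds for gradient descent and flow. arXiv:1908.01089, 2019.

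\bibitem{kiw} K.~C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. \emph{Math. Program.}, 90:1--25, 2001.

\bibitem{km} K.~C. Kiwiel and K.~Murty. Convergence of the steepest descent method for minimizing quasiconvex functions. \emph{J. Optim. Theory Appl.}, 89:221--226, 1996.

\bibitem{mp} P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38:211--227, 1991.

\bibitem{nes} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{st} E.~Stepanov and Y.~Teplitskaya. Self-contracted curves have finite length. \emph{J. London Math. Soc.}, 96:455--481, 2017. arXiv:1707.04922.
\end{thebibliography}

\end{document}
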